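# The Complexity of Ill-Posed Nonlinear Equations with Few Inexact Jacobians under a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much computation is needed to solve a nonlinear ill-posed equation in Hilbert space. The derivative is assumed Lipschitz, and the solution has a source representation with exponent $1/2\le p\le 1$ satisfying a smallness condition. A method makes $N$ evaluations of the operator and of derivative-vector products, with errors $\delta$ and $\eta$. It may form only $m$ full Jacobians, with error $h\ge\eta$. For fixed $m$ the least worst-case error of a deterministic method has the exact order
$$N^{-\gamma}+(h/N)^{2p}+\delta^{2p/(2p+1)}+\eta,\qquad \gamma=2p+(2p)^2+\dots+(2p)^{m+1}.$$
A two-parameter Gauss-Newton type method attains it, and the lower bound holds already for quadratic operators. For $p>1/2$ and exact evaluations, the number of Jacobians needed for geometric convergence is doubly logarithmic in the accuracy, and we find it up to an additive constant. For $p>1/2$, exact products and exponentially decaying singular values, a variant without Jacobians needs the same order of evaluations as linear problems do.

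**Key words:** nonlinear least squares, ill-posed problems, iterative regularization, Gauss-Newton type methods, preconditioning, lower complexity bounds.

## 1 Introduction

Parameter identification and the fitting of neural networks lead to the minimization of $\frac12\|F(x)\|^2$, where $F$ acts between real Hilbert spaces $H_1$ and $H_2$. We consider the case of zero residual, that is, the equation
$$F(x)=0, \tag{1.1}$$
and do not assume that the range of $F'$ is closed. A standard tool for (1.1) is the iteratively regularized Gauss-Newton method [3],
$$x_{k+1}=x_k-\big[F'(x_k)^*F'(x_k)+\alpha_kI\big]^{-1}\big[F'(x_k)^*F(x_k)+\alpha_k(x_k-u_0)\big]. \tag{1.2}$$
It converges locally, without structural conditions on $F$, if $F'$ is Lipschitz and the solution $x^*$ is related to the test function $u_0$ by
$$x^*-u_0=\big(F'(x^*)^*F'(x^*)\big)^pv \tag{1.3}$$
with $1/2\le p\le1$ and $v$ small [4, 11].

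Kangro and Vaarmann [12] took $p=1$, added a relaxation parameter, allowed an approximate inverse in (1.2), and proved geometric convergence. Their concerns were procedural errors and economy of computation, and they recommended inexact linear solvers and preconditioning. Their theorem still requires, at every step, an operator close to the inverse at the current point. It does not say how much work is really necessary.

We answer this question. Two kinds of work must be distinguished. A value of $F$, or a product of $F'(x)$ or $F'(x)^*$ with a vector, costs about one pass through a network or one solution of a differential equation. Forming the whole Jacobian is far more expensive, but it can then be stored and reused. We allow $N$ evaluations, of which at most $m$ deliver a Jacobian. Arithmetic with stored objects is not counted.

Assume (1.3) with $1/2\le p\le 1$ and the Lipschitz and smallness conditions of Section 2. For fixed $m$ and exact evaluations, we prove that the best worst-case error of a deterministic method has the order
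$$N^{-\gamma},\qquad \gamma=2p+(2p)^2+\dots+(2p)^{m+1}. \tag{1.4}$$
For the exponent $p=1$ of [12], zero, one, two and three Jacobians thus give the optimal errors $N^{-2}$, $N^{-6}$, $N^{-14}$ and $N^{-30}$.

Theorem 2 also gives the exact effect of errors in the values, the products and the Jacobians. When these errors are positive, its lower bounds cover randomized methods too. For $p>1/2$ it is sharp uniformly in $m$, which yields the least number of Jacobians compatible with geometric convergence. Theorem 3 treats $p>1/2$, compact $F'(x^*)$ and exact products. It replaces each Jacobian by a number of products proportional to the numerical rank, which is optimal for exponentially ill-posed problems. The lower bounds are worst-case statements over problems of unrestricted dimension.

For linear equations the optimal rate $N^{-2p}$ is classical [15], and the case $m=0$ of (1.4) is its expected nonlinear counterpart. The reuse of derivatives goes back at least to [17]. For ill-posed problems the closest works are those of Langer [13] and of Hohage and Langer [9], who reduce the number of inner conjugate gradient steps in (1.2) by spectral preconditioners. Rarely updated or inexact Hessians and Jacobians have been studied for smooth optimization and monotone problems [1, 2, 6, 7], recently with lower bounds for the trade-off with gradients [19, 21]. Lower bounds on the number of linearizations for nonlinear systems are given in [20]. These optimization results concern residuals, function values or stationarity, and do not involve (1.3). We know of no earlier upper or lower bound of the form (1.4) with $m\ge1$.

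Several tools are borrowed. The convexity of the Lagrangian for small multipliers is the mechanism behind [8, 16]. Our iteration step is of the forward-backward-forward or Newton extragradient type [14, 18], used with old Jacobians in [6]. Hiding coordinates by rotations is the technique of [5, 15]. Improving an operator after a failed test is an idea also used in [10].

## 2 Methods and Convergence Theorem

Suppose that $\|F'(x^*)\|\le K_1$ and $\|v\|\le\rho$, and that $F'$ has Lipschitz constant $K_2$ on the ball of radius $4K_1^{2p}\rho$ about $u_0$. Substitute $u_0+K_1^{2p}\rho x$ for $x$, divide $F$ by $K_1^{2p+1}\rho$, and put $\theta=K_1^{2p-1}K_2\rho$. With $\Omega=\{x:\|x\|\le4\}$ and $A=F'(x^*)$, the assumptions become
$$\|F'(x)-F'(x')\|\le\theta\|x-x'\|,\qquad x,x'\in\Omega, \tag{2.1}$$
$$F(x^*)=0,\qquad \|A\|\le1,\qquad x^*=(A^*A)^pv,\qquad \|v\|\le1. \tag{2.2}$$
We denote this class of problems by $\mathcal P$ and assume throughout that
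$$1/2\le p\le1,\qquad 0<\theta<1,\qquad \nu=(1-\theta)/2 .$$
Note that $\|F'(x)\|\le6$ on $\Omega$.

The restrictions $p\ge1/2$ and $\theta<1$ cannot be dropped. Both roots of the scalar function $\frac\theta2(x^2-a^2)$ satisfy (2.2) if $p<1/2$ and $a$ is small, or if $\theta\ge1$ and $a=1/\theta$. In these cases $F$ does not determine $x^*$.

An *ordinary call* at $(x,g,w)\in\Omega\times H_1\times H_2$ returns $F(x)$, $F'(x)g$ and $F'(x)^*w$ with errors at most $\delta$, $\eta\|g\|$ and $\eta\|w\|$. A *Jacobian call* also returns an operator $B$ with $\|B-F'(x)\|\le h$. Here
$$0\le\delta\le1,\qquad 0\le\eta\le h\le1 .$$
Any answer within these tolerances is *admissible*, and it may depend on the earlier calls.

Write the regularization parameter as $\alpha=s^2$. For $z=(x,y)\in H_1\times H_2$ put
$$T_s(z)=\big(x+s^{-1}F'(x)^*y,\ \ y-s^{-1}F(x)\big),\qquad J_Bz=(B^*y,\,-Bx).$$
The equation $T_s(z)=0$ is the stationarity condition for the Tikhonov functional. One call gives an approximation $\widetilde T_s(z)$ of $T_s(z)$. The operator $J_B$ is skew-adjoint, so $\|(I+tJ_B)^{-1}\|\le1$ for real $t$.

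Start from $z_0=0$ and $s_0=3/\nu$. At step $k$ take any bounded operator $B_k$ and a number $b_k\ge\|B_k-F'(x_k)\|$, and set
$$\beta_k=4(3s_k+b_k),\qquad \varepsilon_k=s_k/\beta_k,\qquad s_{k+1}=(1-c_0\varepsilon_k)s_k,\qquad c_0=\nu^4/512. \tag{2.3}$$
Find $d_k$ such that
$$\big\|(I+\beta_k^{-1}J_{B_k})d_k+\varepsilon_k\widetilde T_{s_k}(z_k)\big\|\le\tfrac14\|d_k\|, \tag{2.4}$$
and put
$$(x_{k+1},y_k^+)=z_k-\varepsilon_k\widetilde T_{s_k}(z_k+d_k),\qquad z_{k+1}=\Big(x_{k+1},\ \frac{s_{k+1}}{s_k}y_k^+\Big). \tag{2.5}$$

A step takes two calls and one inexact linear solve, which reduces to a system with the operator $B_k^*B_k+\beta_k^2I$. If one took $\varepsilon_k=1$, $\beta_k=s_k$ and $B_k=F'(x_k)$ and computed exactly, the first component of $d_k$ would be the correction in (1.2). Here $B_k$ need not be close to $F'(x_k)$. A poor $B_k$ only slows down the decrease of $s_k$.

We first describe the path followed by the iterates. Let $W_s=\Omega\times\{y:\|y\|\le(1+\nu)s\}$.

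**Lemma 1.** *Let $F\in\mathcal P$ and $s>0$. For $z,z'\in W_s$,*
$$\langle T_s(z)-T_s(z'),z-z'\rangle\ge\nu\|x-x'\|^2+\|y-y'\|^2. \tag{2.6}$$
*The operator $T_s$ has a unique zero $z(s)=(x(s),s\lambda(s))$ in $W_s$, with $\|z(s)\|\le1$ and $\|\lambda(s)\|\le1$. For $s/2\le t\le s$,*
$$\|x(s)-x^*\|\le3\nu^{-1}s^{2p},\qquad \|(x(s),t\lambda(s))-z(t)\|\le28\nu^{-2}(s-t)s^{2p-1}. \tag{2.7}$$
*Both estimates also hold with $1/2$ in place of $p$.*

*Proof.* Write $y=s\lambda$, $y'=s\lambda'$ and $\Delta F=F(x)-F(x')$. The left side of (2.6) equals
$$\|z-z'\|^2+\langle\lambda,F'(x)(x-x')-\Delta F\rangle+\langle\lambda',\Delta F-F'(x')(x-x')\rangle .$$
Each Taylor remainder has norm at most $\frac\theta2\|x-x'\|^2$, and $\theta(1+\nu)\le1-\nu$. This gives (2.6).

Let $A=V|A|$ be the polar decomposition and put $\lambda^*=-V|A|^{2p-1}v$. Then $x^*+A^*\lambda^*=0$ and $\|\lambda^*\|\le1$. Let $E$ be the spectral projector of $|A|$ for $[s,\infty)$, and let $a=-|A|^{2p-2}Ev$. We have $\|a\|\le s^{2p-2}$ and $\|\lambda^*-Aa\|\le s^{2p-1}$. Hence
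$$|\langle\lambda^*,w\rangle|\le s^{2p-2}\big(\|A^*w\|+s\|w\|\big),\qquad w\in H_2. \tag{2.8}$$
Condition (2.2) also holds with exponent $1/2$ and source element $|A|^{2p-1}v$. This gives the same $\lambda^*$, so everything below is valid for that exponent too.

The operator $T_s$ is Lipschitz and strongly monotone on the closed convex set $W_s$. There is therefore a unique $z(s)\in W_s$ with $\langle T_s(z(s)),z-z(s)\rangle\ge0$ for all $z\in W_s$. Take $z=(x^*,s\lambda^*)$, where $T_s(z)=(0,s\lambda^*)$. With $\Delta x=x(s)-x^*$ and $\Delta\lambda=\lambda(s)-\lambda^*$, inequality (2.6) gives
$$\nu\|\Delta x\|^2+s^2\|\Delta\lambda\|^2\le-s^2\langle\lambda^*,\Delta\lambda\rangle. \tag{2.9}$$
In particular $\langle\lambda(s),\Delta\lambda\rangle\le0$, so $\|\lambda(s)\|\le1$. The constraint on $y$ is inactive, and thus $F(x(s))=s^2\lambda(s)$.

The point $x(s)$ minimizes the convex function $\frac12\|x\|^2+\langle\lambda(s),F(x)\rangle$ on $\Omega$. Comparison with $x^*$ gives $\|x(s)\|^2+2s^2\|\lambda(s)\|^2\le1$. So the constraint on $x$ is inactive as well, and $T_s(z(s))=0$.

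Now $A^*\Delta\lambda=-\Delta x-(F'(x(s))-A)^*\lambda(s)$ has norm at most $2\|\Delta x\|$. From (2.8) and (2.9) we obtain
$$\|(\Delta x,s\Delta\lambda)\|\le3\nu^{-1}s^{2p}, \tag{2.10}$$
which contains the first estimate in (2.7).

For the second, put $g=x(s)-x(t)$, $w=\lambda(s)-\lambda(t)$ and $R=\|(g,tw)\|$. Since $T_t(x(s),t\lambda(s))=(0,(t-s^2/t)\lambda(s))$, inequality (2.6) gives
$$\nu R^2\le(s^2-t^2)\,|\langle\lambda(s),w\rangle| .$$
The vector $F'(x(s))^*w=-g-(F'(x(s))-F'(x(t)))^*\lambda(t)$ has norm at most $2\|g\|$. By (2.10) with exponent $1/2$, it follows that $\|A^*w\|\le2\|g\|+3\nu^{-1}s\|w\|$. Using (2.8), (2.10) and $s\|w\|\le2R$, we get
$$|\langle\lambda(s),w\rangle|\le s^{2p-2}\big(2\|g\|+(1+6\nu^{-1})s\|w\|\big)\le14\nu^{-1}s^{2p-2}R .$$
Since $s^2-t^2\le2s(s-t)$, the second estimate follows. □

**Theorem 1.** *Let $F\in\mathcal P$ and suppose that*
$$2\eta+\frac{\delta}{s_i}\le\frac{\nu^2}{12}\min\{s_i,s_i^{2p}\},\qquad 0\le i<k. \tag{2.11}$$
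*Then, for any choice of the operators $B_i$, the first $k$ steps of (2.3)–(2.5) make calls only in $\Omega$, and*
$$\|x_k-x^*\|\le4\nu^{-1}s_k^{2p}.$$

*Proof.* By Lemma 1 it is enough to prove by induction that
$$\|z_k-z(s_k)\|\le\tfrac\nu3s_k^{a}\qquad\text{for both }a=1\text{ and }a=2p. \tag{2.12}$$
For $k=0$ this follows from $\|z(s_0)\|\le1$. Assume (2.12), and (2.11) for $i=k$. We drop the index $k$ and write
$$\bar z=z+d,\qquad z^+=z-\varepsilon\widetilde T_s(\bar z),\qquad \zeta=2\eta+\delta/s .$$
Let $r,\bar r,r_+$ be the distances of $z,\bar z,z^+$ from $z(s)$.

The ball $\mathcal U$ of radius $\nu s$ about $z(s)$ lies in $W_s$ and contains $z$. At its points $(x',y')$ we have $\|\widetilde T_s-T_s\|\le\zeta$ and $\|F'(x')-B\|\le b+s$. Put $G=T_s-s^{-1}J_B$. For $z',z''\in\mathcal U$,
$$\begin{aligned}G(z')-G(z'')={}&z'-z''+s^{-1}\big((F'(x')-F'(x''))^*y'',\,0\big)\\&+s^{-1}\big((F'(x')-B)^*(y'-y''),\ B(x'-x'')-F(x')+F(x'')\big).\end{aligned}$$
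Thus $G$ has Lipschitz constant $3+b/s=1/(4\varepsilon)$ on $\mathcal U$.

Let $P=I+\beta^{-1}J_B$. By (2.4), $Pd=-\varepsilon T_s(z)+\xi$ with $\|\xi\|\le\frac14\|d\|+\varepsilon\zeta$. Therefore
$$P(\bar z-z(s))=z-z(s)-\varepsilon\big(G(z)-G(z(s))\big)+\xi .$$
This gives $\bar r\le\frac54r+\frac14(r+\bar r)+\varepsilon\zeta$. By (2.12) with $a=1$, we get $\bar r\le2r+\frac43\varepsilon\zeta\le\nu s$, so $\bar z\in\mathcal U$. Next,
$$z^+-\bar z=-\xi-\varepsilon\big(G(\bar z)-G(z)\big)-\varepsilon(\widetilde T_s-T_s)(\bar z),$$
whence $\|z^+-\bar z\|\le\frac12\|d\|+2\varepsilon\zeta$. Using (2.6) and $\varepsilon\le1/12$, we find
$$\begin{aligned}r_+^2&=r^2-2\varepsilon\langle\widetilde T_s(\bar z),\bar z-z(s)\rangle+\|z^+-\bar z\|^2-\|d\|^2\\&\le r^2-2\varepsilon\nu\bar r^2+2\varepsilon\zeta\bar r-\tfrac12\|d\|^2+8\varepsilon^2\zeta^2\\&\le r^2-\varepsilon\nu(\bar r^2+\|d\|^2)+2\varepsilon\zeta^2/\nu\\&\le(1-\varepsilon\nu/2)r^2+2\varepsilon\zeta^2/\nu .\end{aligned}$$

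Let $R=\frac\nu3s^a$ with $a=1$ or $a=2p$. Then $r\le R$ and $\zeta\le\nu R/4$. Hence $r_+^2\le(1-3\varepsilon\nu/8)R^2$, and so $r_+\le(1-\varepsilon\nu/6)R$. Multiplying the second components by $s_{k+1}/s<1$ does not increase distances. The second estimate in (2.7) therefore gives
$$\|z_{k+1}-z(s_{k+1})\|\le\Big(1-\frac{\varepsilon\nu}6+\frac{84c_0\varepsilon}{\nu^3}\Big)R=\Big(1-\frac{\varepsilon\nu}{384}\Big)R\le(1-2c_0\varepsilon)R\le\frac\nu3s_{k+1}^a .$$
This completes the induction. □

## 3 Complexity Theorems

From now on $H_1$ and $H_2$ are infinite-dimensional; this is needed only for the lower bounds.

A deterministic *method* chooses each call, and finally its output, as an arbitrary function of the earlier answers. It may use $p,\theta,\delta,\eta,h$. It *attains accuracy* $\tau>0$ if its output is within $\tau$ of $x^*$ for every problem in $\mathcal P$ and all admissible answers. For a randomized method this is required with probability at least $2/3$.

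Let $N(\tau,m)$ be the least number of calls with which a deterministic method attains accuracy $\tau$, if at most $m$ of them are Jacobian calls. With $\gamma$ from (1.4), put
$$\tau_{\min}=\delta^{2p/(2p+1)}+\eta,\qquad \omega_j=\frac{(2p)^{m+1-j}}{\gamma}\quad(0\le j\le m),\qquad \Gamma=\prod_{j=0}^m\omega_j^{-\omega_j}.$$
The $\omega_j$ sum to one and $\ln\Gamma$ is their entropy, so $1\le\Gamma\le m+1$. Gibbs' inequality with the weights $2^{-j-1}$ gives $\log_2\Gamma\le\sum_j(j+1)(2p)^{-j}$. Thus for $p>1/2$ the factor $\Gamma$ is bounded independently of $m$.

**Theorem 2.** *There are $c,C>0$, depending only on $\theta$, such that no accuracy $\tau<c\tau_{\min}$ is attainable on $\mathcal P$, while for $C\tau_{\min}\le\tau\le c$ and all $m\ge0$,*
$$c\Big(\ln\frac1\tau+\Gamma^{-1/2}\tau^{-1/\gamma}+h\tau^{-1/(2p)}\Big)\le N(\tau,m)\le C\Big(\ln\frac1\tau+\Gamma\tau^{-1/\gamma}+h\tau^{-1/(2p)}\Big). \tag{3.1}$$
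*The upper bound is attained by (2.3)–(2.5). The lower bounds hold already for polynomial operators of degree at most two. If $\delta,\eta>0$, they also hold for randomized methods.*

*Proof of the upper bound.* A step with $u<s_k\le2u$ and $b_k\le b$ decreases $s_k$ by at least $c_0u^2/(4(3u+b))$. So there are at most $C(1+b/u)$ such steps. Summing over dyadic intervals, the number of steps with $t<s_k\le t'$ and $b_k\le b$ is at most
$$C\big(1+\ln(t'/t)+b/t\big). \tag{3.2}$$

Stop at the first $k$ with $s_k\le t_*$, where $t_*=(\nu\tau/4)^{1/(2p)}$. If $\tau\ge C\tau_{\min}$, then $2\eta+\delta/t_*\le\nu^2t_*^{2p}/12$. Hence (2.11) holds, and by Theorem 1 the final error is at most $\tau$.

Define
$$n_j=\max\Big\{2,\ \omega_j\Gamma\Big(\frac4{\nu\tau}\Big)^{1/\gamma}\Big\},\qquad t_{-1}=1,\qquad t_j=\frac{t_{j-1}^{2p}}{n_j},\qquad t_j'=\max\{t_j,t_*\}.$$
Then $t_m^{2p}=\big(\prod_jn_j^{\omega_j}\big)^{-\gamma}\le\nu\tau/4$, that is, $t_m\le t_*$.

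Stage $0$ consists of the steps with $s_k>t_0'$. In it we take $B_k=0$ and $b_k=6$. For $1\le j\le m$, stage $j$ consists of the steps with $t_j'<s_k\le t_{j-1}$. At its first iterate $\hat x$ we make a Jacobian call, and we use the result as $B_k$ throughout the stage. We take $b_k=h+\|x_k-\hat x\|$. By Theorem 1, $b_k\le h+8\nu^{-1}t_{j-1}^{2p}$.

By (3.2), each nonempty stage $j\ge0$ has at most
$$C\big(1+\ln(t_{j-1}/t_j')+n_j+h/t_j'\big)$$
steps. Only stages with $t_{j-1}>t_*$ occur, and $t_j\le t_{j-1}/2$. Hence there are at most $1+\log_2(1/t_*)$ of them, and their values $1/t_j'$ sum to at most $3/t_*$. Summing over these stages gives the upper bound. □

For the lower bounds we use the following form of the rotation argument.

**Lemma 2.** *Let $\Phi:\mathbb R^a\to\mathbb R^b$ be a polynomial map of degree at most two satisfying (2.1), (2.2). Let $X_0\subset\dots\subset X_N\subset\mathbb R^a$ and $Y_0\subset\dots\subset Y_N\subset\mathbb R^b$ be coordinate subspaces, where $X_k,Y_k$ depend only on the types of the first $k$ calls. Assume the following for every permitted sequence of types.*

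*(i) If call $k+1$ is made at a point of $X_k\times X_k\times Y_k$, it has an answer, admissible with halved tolerances, that involves only the coordinates of $X_{k+1}$ and $Y_{k+1}$.*

*(ii) $\operatorname{dist}(x^*,X_N)\ge e>0$.*

*Then no deterministic method with $N$ calls attains accuracy $e/2$ for all the operators $F(x)=V\Phi(U^*x)$, where $U:\mathbb R^a\to H_1$ and $V:\mathbb R^b\to H_2$ are linear isometries. If $\delta,\eta>0$, no randomized method does so either.*

*Proof.* Each such $F$ belongs to $\mathcal P$, with solution $Ux^*$.

Against a deterministic method we choose the columns of $U$ and $V$ successively. Those belonging to $X_0,Y_0$ are fixed at the start. When call $k+1$ has been submitted, fix the new columns belonging to $X_{k+1},Y_{k+1}$. Take them orthonormal, and orthogonal to the earlier columns and to all vectors submitted so far. At the end choose the remaining columns in the same way, also orthogonal to the output $\hat x$.

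Call $k+1$ then satisfies $(U^*x,U^*g,V^*w)\in X_k\times X_k\times Y_k$. The answer from (i), transported by $U$ and $V$, is admissible for $F$ and uses only columns already fixed. Since $U^*\hat x\in X_N$, we have $\|\hat x-Ux^*\|\ge e$.

Against a randomized method, draw $U$ and $V$ independently and uniformly among the isometries into fixed subspaces of dimension $D$. We may assume that $\hat x\in\Omega$. At call $k+1$, project $(U^*x,U^*g,V^*w)$ onto $X_k\times X_k\times Y_k$ and answer as before.

Condition on the random choices of the method and on the columns belonging to $X_k,Y_k$. These determine the next call, or the output if $k=N$. Every other column is uniformly distributed on the unit sphere of a space of dimension at least $D-a-b$. Its inner product with a submitted vector or output $u$ thus has mean square at most $\|u\|^2/(D-a-b)$.

The tolerances are positive. So, with probability tending to one as $D\to\infty$, the discarded components are small enough that all answers are admissible and $\|\hat x-Ux^*\|>e/2$. Replace any inadmissible answer by the exact one, and fix $U,V$ by Fubini's theorem. □

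*Proof of the lower bounds in Theorem 2.* Suppose that a method attains accuracy $\tau$ with $N$ calls, at most $m$ of which are Jacobian calls.

*The term $\Gamma^{-1/2}\tau^{-1/\gamma}$.* We couple $m+1$ linear problems so that each is invisible until the preceding one has been solved.

Let $n=2N+2$, and define $L$ on $\mathbb R^n$ by $(Lu)_1=u_1/2$ and $(Lu)_i=(u_i-u_{i-1})/2$ for $i>1$. Then $\|L\|\le1$ and $\|L^{-1}\|\le2n$. Let $\mathbf 1=n^{-1/2}(1,\dots,1)$, and let $\xi$ be the normalized indicator of the last $n/2$ coordinates. Then $\langle\xi,\mathbf 1\rangle=2^{-1/2}$, and only the first coordinate of $L\mathbf 1$ is nonzero.

Write $x=(x^0,\dots,x^m)$ with blocks $x^j\in\mathbb R^n$. Define recursively
$$\sigma_0=1,\qquad x^{*j}=\sqrt{\omega_j}\,\Big(\frac{\sigma_j}{2n}\Big)^{2p}\mathbf 1,\qquad \sigma_{j+1}=\frac\theta3\langle\xi,x^{*j}\rangle .$$
Note that $\|x^{*j}\|\le\sigma_j\le1$. Put $\varphi_0\equiv1$ and $\varphi_j(x)=\frac\theta3\langle\xi,x^{j-1}\rangle$ for $j\ge1$, so that $\varphi_j(x^*)=\sigma_j$. Let $\Phi=(\Phi_0,\dots,\Phi_m)$, where
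$$\Phi_j(x)=L\Big(\varphi_j(x)\,x^j-\frac{\varphi_j(x)^2+\sigma_j^2}{2\sigma_j}\,x^{*j}\Big). \tag{3.3}$$
Then $\Phi(x^*)=0$ and $\Phi_0'(x)g=Lg^0$, and for $j\ge1$,
$$\Phi_j'(x)g=L\Big(\varphi_j(x)g^j+\varphi_j(g)\big(x^j-\sigma_j^{-1}\varphi_j(x)x^{*j}\big)\Big). \tag{3.4}$$

Thus $\Phi'(x^*)$ is block diagonal with blocks $\sigma_jL$. The source element has blocks $(\sigma_j^2L^*L)^{-p}x^{*j}$ of norm at most $\sqrt{\omega_j}$, so (2.2) holds. Further, $\Phi_0''=0$ and for $j\ge1$,
$$\Phi_j''(g,\tilde g)=L\big(\varphi_j(\tilde g)g^j+\varphi_j(g)\tilde g^j-\sigma_j^{-1}\varphi_j(g)\varphi_j(\tilde g)x^{*j}\big).$$
The $\varphi_j$ depend on different blocks, so $\|\Phi''\|\le2\theta/3+\theta^2/9\le\theta$. Hence (2.1) holds.

Suppose that $k$ calls have been made, $i$ of them Jacobian calls. Let $X_k$ consist of all coordinates of the blocks $j<i$ and the first $k+1$ coordinates of block $i$. Let $Y_k$ consist of the same coordinates together with the first coordinate of every block.

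If $x\in X_k$ with $k\le N$, then $\varphi_j(x)=0$ and $x^j=0$ for all $j>i$. For these $j$, by (3.3) and (3.4), $\Phi_j(x)$ is a multiple of $L\mathbf 1$ and $\Phi_j'(x)=0$. So the exact Jacobian involves only the blocks $j\le i$. Since $L$ is bidiagonal, the exact answer to an ordinary call involves at most one new coordinate of block $i$. This is condition (i) of Lemma 2.

Since $i\le m$, the last $n/2$ coordinates of block $m$ lie outside $X_N$. Therefore $\operatorname{dist}(x^*,X_N)\ge\sigma_{m+1}$. From $\sigma_{j+1}\ge\big(\theta\sqrt{\omega_j}\,\sigma_j/(9n)\big)^{2p}$ and Lemma 2 we get
$$2\tau>\sigma_{m+1}\ge\Big(\frac{\theta}{9n\sqrt\Gamma}\Big)^{\gamma}.$$
Hence $N+1\ge c\,\Gamma^{-1/2}\tau^{-1/\gamma}$.

*The term $h\tau^{-1/(2p)}$.* For $0<\sigma\le1$ consider
$$\Phi(x)=\sigma L(x-x^*),\qquad x^*=(\sigma/2n)^{2p}\mathbf 1, \tag{3.5}$$
and let $X_k=Y_k$ consist of the first $k+1$ coordinates. If $h>0$, take $\sigma=h/2$ and answer every Jacobian call with $B=0$. Lemma 2 gives
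$$3\tau>(\sigma/2n)^{2p}, \tag{3.6}$$
so $N+1\ge ch\tau^{-1/(2p)}$.

*The term $\ln(1/\tau)$.* On $\mathbb R^{N+1}$ take the scalar function
$$\Phi(x)=\tfrac12x_1+\tfrac\theta2\sum_{i=1}^{N}x_ix_{i+1}-\text{const}.$$
Define $x^*$ by $x^*=\frac12\nabla\Phi(x^*)$, and choose the constant so that $\Phi(x^*)=0$. Let $S$ be the adjacency matrix of the path, so that $\|S\|\le2$. Then (2.1) holds, and
$$x^*=\tfrac14\sum_{i\ge0}(\theta S/4)^i(1,0,\dots,0)^T .$$
Consequently $\frac12\le\|A\|\le1$ and $x^*_{N+1}\ge\frac14(\theta/4)^N$. The source element $v=\|A\|^{-2p}x^*$ has norm $\frac12\|A\|^{1-2p}\le1$.

Lemma 2 applies with $X_k$ spanned by the first $k$ coordinates and $Y_k=\mathbb R$. It gives $8\tau>(\theta/4)^N$. For small $\tau$ this yields $N\ge1$ and $N\ge c\ln(1/\tau)$. The three bounds together give the left side of (3.1).

*The unattainable range.* If $\eta>0$, take $\Phi(x)=\frac12(x_1+\eta x_2)-\text{const}$ with solution $x^*=\frac14(1,\eta)$. It satisfies (2.2) for the same reason as the preceding example. Let every $X_k$ be the first axis and $Y_k=\mathbb R$, and report the derivative as $(\frac12,0)$. Lemma 2 gives $\tau>\eta/8$.

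If $\delta>0$, let $\sigma=\delta^{1/(2p+1)}$. The answers for the scalar function $\sigma x$ are admissible for both functions $\sigma(x\pm\sigma^{2p})$. Both satisfy (2.1) and (2.2), so $\tau\ge\sigma^{2p}$. Thus $\tau\ge c\tau_{\min}$. □

**Corollary.** *Consider deterministic methods on $\mathcal P$.*

*(a) For $N\ge1$, the infimum of the accuracies attainable with $N$ calls, at most $m$ of them Jacobian calls, has the order*
$$N^{-\gamma}+(h/N)^{2p}+\delta^{2p/(2p+1)}+\eta,$$
*with constants depending only on $\theta$ and $m$.*

*(b) Let $\delta=\eta=h=0$ and $\ell=\ln(1/\tau)$, and fix a sufficiently large constant $K$. If $p>1/2$, the least $m$ with $N(\tau,m)\le K\ell$ is*
$$m=\frac{\ln\ell-\ln\ln\ell}{\ln(2p)}+O(1),\qquad\tau\to0 .$$
*If $p=1/2$, it is at least a constant multiple of $\ell/\ln\ell$.*

*Proof.* For (a), solve (3.1) for $\tau$, using $\ln(1/\tau)\le\gamma\tau^{-1/\gamma}$. When the stated quantity is not small, the output $0$ suffices.

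For (b) with $p>1/2$, the factor $\Gamma$ is bounded and $\gamma$ has the order $(2p)^m$. By (3.1), the condition $\gamma\ge\ell/\ln\ell$ is sufficient, and $\gamma\ge\ell/(\ln\ell+O(1))$ is necessary. For $p=1/2$, (3.1) requires $(m+1)^{-1/2}\exp(\ell/(m+1))\le K\ell/c$, which gives the last claim. □

Finally we dispense with Jacobians. For compact $A$, let $r(t)$ be the number of its singular values exceeding $t$.

**Theorem 3.** *Let $1/2<p\le1$ and $\eta=0$. There are $c,C>0$, depending only on $p$ and $\theta$, with the following property. For $C\tau_{\min}\le\tau\le c$, a deterministic method without Jacobian calls and without knowledge of $r$ attains accuracy $\tau$ on every problem in $\mathcal P$ with compact $A$, using at most*
$$C\Big(\ln\frac1\tau+r(\tau)\ln\ln\frac1\tau\Big)$$
*calls. On the subclass where $r(t)\le M\ln^\kappa(1/t)$ for $0<t<1$, with fixed $M>0$ and $\kappa\ge1$, it uses $O(\ln^\kappa(1/\tau))$ calls. Every deterministic method without Jacobian calls needs this order as $\tau\to0$, even for the linear problems of the subclass.*

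*Proof.* Fix $1<q<2p$ and $q/(2p)<\mu<1$. Choose $0<e_0<1$ such that $\frac\nu4t^{q/(2p)}\ge t^\mu$ for $0<t\le e_0$. Put
$$e_j=e_0^{q^j},\qquad t_j=(\nu e_j/4)^{1/(2p)} .$$
Run (2.3)–(2.5) until $s_k\le t_*$, as before. While $s_k>t_0$ take $B_k=0$ and $b_k=6$. By (3.2) this takes a bounded number of steps.

Stage $j\ge0$ now consists of the steps with $t_{j+1}<s_k\le t_j$. It occurs only if $e_j>\tau$. Let $\hat x$ be its first iterate. We use $B_k=B=F'(\hat x)$ without forming it, and $b_k=\|x_k-\hat x\|$. By Theorem 1 and the choice of $e_0$,
$$\|B-A\|\le e_j,\qquad b_k\le2e_j,\qquad s_k>e_j^\mu\ge e_j .$$
Hence $\varepsilon_k\ge1/20$, and all stages together contain $O(\ln(1/\tau))$ steps.

It remains to find $d_k$ in (2.4). A product with $J=J_B$ costs one ordinary call at $\hat x$. Within a stage we keep a finite-dimensional subspace $Z\subset H_1\times H_2$, initially zero, on which $J$ is known. Let $\Pi$ be the orthoprojector onto $Z$ and $Q=I-\Pi$. Since $\Pi J=-(J\Pi)^*$, the skew-adjoint operator of finite rank
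$$\hat J=J-QJQ=J\Pi+\Pi JQ$$
is known.

Solve $(I+\beta_k^{-1}\hat J)d=-\varepsilon_k\widetilde T_{s_k}(z_k)$, and test (2.4) with one call. If the test fails, then $\|QJQd\|>\beta_k\|d\|/4\ge3s_k\|d\|$. In that case adjoin to $Z$ the vectors
$$u=\frac{Qd}{\|Qd\|},\qquad w=\frac{QJu}{\|QJu\|},$$
at the cost of two calls, and try again.

Suppose that $K$ failures occur in the stage, with vectors $u_i,w_i$. Each of the two families is orthonormal. After the $i$-th failure $Ju_i$ lies in $Z$, so $\langle w_l,Ju_i\rangle=0$ for $l>i$. The matrix $(\langle w_l,Ju_i\rangle)$ is therefore triangular, and its diagonal entries exceed $3e_j^\mu$.

This matrix has norm at most $\|B\|\le2$. It is within $2e_j$ of a matrix of rank at most $2r(e_j)$, because $B$ is within $2e_j$ of an operator of rank $r(e_j)$. If $K\ge2r(e_j)$, estimating its determinant from both sides gives
$$(3e_j^\mu)^K\le2^Ke_j^{K-2r(e_j)}.$$
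Hence in all cases $K\le2r(e_j)/(1-\mu)$. The total number of calls is at most
$$C\Big(\ln\frac1\tau+\sum_{j:\,e_j>\tau}r(e_j)\Big).$$
The sum has $O(\ln\ln(1/\tau))$ terms, each at most $r(\tau)$. On the subclass it is dominated by a geometric progression whose sum is $O(\ln^\kappa(1/\tau))$.

For the lower bound use (3.5) with $\sigma=\exp(-(n/M)^{1/\kappa})$. Then $r(t)=0$ for $t\ge\sigma$, and $r(t)\le n\le M\ln^\kappa(1/t)$ for $t<\sigma$. So this linear problem and its rotated copies belong to the subclass. Without Jacobian calls, Lemma 2 gives (3.6) for this $\sigma$. Hence $\ln(1/\tau)=O(n^{1/\kappa})$, where $n=2N+2$. □

## 4 Concluding Remarks

The three procedural errors act differently on $\mathcal P$. Errors in the values and in the products limit the attainable accuracy. An error $h$ in the stored Jacobian, for instance from finite differences or low precision, does not. It costs about $h\tau^{-1/(2p)}$ further calls, and this cost cannot be avoided.

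An old Jacobian remains useful because the error of $x_k$ is $O(s_k^{2p})$, while the method keeps its full speed as long as $B_k$ is accurate to $O(s_k)$. For $p>1/2$, an exact Jacobian formed at level $s$ therefore serves down to level $s^{2p}$. The quadratic example (3.3) shows that bounds on higher derivatives do not improve the worst-case count.

For $p=1/2$ and growing $m$, the two sides of (3.1) differ by a factor of order at most $(m+1)^{3/2}$. We have not closed this gap, and Theorem 3 does not cover that exponent. Randomized methods with exact evaluations are also not covered. The constants in (2.3) were chosen to simplify the proof, and the stopping rule is a priori, so practical use would call for adaptive choices of both.

## References

[1] D. Adil, B. Bullins, A. Sidford and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

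[2] A. Agafonov et al. Exploring Jacobian inexactness in second-order methods for variational inequalities: lower bounds, optimal algorithms and quasi-Newton approximations. arXiv:2405.15990, 2024.

[3] A. B. Bakushinskii. The problem of the convergence of the iteratively regularized Gauss-Newton method. *Comput. Math. Math. Phys.*, **32**:1353–1359, 1992.

[4] A. B. Bakushinsky and M. Yu. Kokurin. *Iterative Methods for Approximate Solution of Inverse Problems.* Springer, 2004.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, **184**:71–120, 2020.

[6] L. Chen, C. Liu and J. Zhang. Second-order min-max optimization with lazy Hessians. arXiv:2410.09568, 2024.

[7] N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. In *Proc. 40th Intern. Conference on Machine Learning*, 2023.

[8] H. W. Engl, K. Kunisch and A. Neubauer. Convergence rates for Tikhonov regularisation of non-linear ill-posed problems. *Inverse Problems*, **5**:523–540, 1989.

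[9] T. Hohage and S. Langer. Acceleration techniques for regularized Newton methods applied to electromagnetic inverse medium scattering problems. *Inverse Problems*, **26**:074011, 2010.

[10] R. Jiang, Q. Jin and A. Mokhtari. Online learning guided curvature approximation: a quasi-Newton method with global non-asymptotic superlinear convergence. In *Proc. 36th Conference on Learning Theory*, 2023.

[11] B. Kaltenbacher, A. Neubauer and O. Scherzer. *Iterative Regularization Methods for Nonlinear Ill-Posed Problems.* Walter de Gruyter, 2008.

[12] I. Kangro and O. Vaarmann. Some iterative regularized methods for highly nonlinear least squares problems. *Math. Model. Anal.*, **14**, 2009.

[13] S. Langer. Complexity analysis of the iteratively regularized Gauss-Newton method with inner CG-iteration. *J. Inverse Ill-Posed Probl.*, **17**, 2009. (doi:10.1515/JIIP.2009.051)

[14] R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, **22**:914–935, 2012.

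[15] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, **8**:153–175, 1992.

[16] B. T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.*, **9**:159–168, 2001.

[17] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Math. J.*, **19**:118–122, 1967.

[18] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, **38**:431–446, 2000.

[19] W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

[20] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

[21] X. Zhang, L. Chen, C. Liu and J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.
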